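# A Quasi-Polynomial Lower Bound for Accelerated Policy Iteration in Inverse Mean Field Games with Terminal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy iteration of Ren, Soedjak and Tong recovers the obstacle of a mean-field game (MFG) from the terminal time derivative of the value function, refitting the obstacle at every step. For a fixed viscosity $\varepsilon$, it is known to converge when the horizon $T$ is small. We determine how far damping, momentum, or any other affine recombination of the iterates can extend this. Consider a quadratic Hamiltonian, arbitrary smooth data with positive initial density, and a smooth local coupling with positive derivative. Let $\kappa=T/\varepsilon$ be large, and let $T$ be small depending on $\kappa$. We prove that, near the solution, the best acceleration needs $\kappa^{(c_*+o(1))\log\kappa}$ steps to halve the worst initial policy error. Here $c_*=1/8$ if the terminal cost is constant, and $c_*=1/4$ otherwise. The lower bound allows adaptively chosen bounded weights and also holds for the obstacle error. In the same regime, the linearized inverse problem has condition number $O(\kappa)$, and refitting the obstacle only periodically lowers the number of steps to $O(\kappa^{3/2}\log^2\kappa)$.

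## 1 Introduction

A mean-field game (MFG) describes the equilibrium of a large population of optimizing agents [15]. It couples a backward Hamilton–Jacobi–Bellman (HJB) equation for the value function $u$ with a forward Fokker–Planck (FP) equation for the density $m$. Part of the running cost is often a function $b(x)$ of position alone, called the obstacle. In an inverse MFG, this function must be inferred from observations of the equilibrium.

Inversion is expensive when each trial obstacle requires a new equilibrium. Ren, Soedjak and Tong [20] avoid these inner solves. Each step of their policy iteration solves a linear FP equation, and then a linear HJB equation in which $b$ is refitted to the data. For a quadratic Hamiltonian and the measurement $\partial_tu(\cdot,T)$, they prove linear convergence when $T$ lies below a threshold depending on the viscosity $\varepsilon$, the data and the initial policy. They ask for a theory on longer horizons.

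For forward games, the usual way past such a restriction is to average or extrapolate the iterates. In this paper, we determine what this can achieve for the inverse iteration. The relevant length of the horizon is
$$\kappa:=T/\varepsilon .$$
We take $\kappa$ large, and then $T$ small depending on $\kappa$. After dividing $x$, $t$ and $u$ by $\varepsilon$, this is a game with unit viscosity and long horizon $\kappa$, on a large torus with slowly varying data.

Our analysis is spectral. With coefficients frozen, the linearized forward iteration has nonpositive spectrum and is easy to accelerate. Refitting the obstacle adds a rank-one term at each frequency. This term creates two curves of eigenvalues that run on either side of the positive axis, from $0$ to a distance of order $\kappa$. The point $1$ lies in the narrow channel between them, and only polynomials of very high degree can separate it from the spectrum.

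The main *contributions* of this paper are as follows. They hold near the solution, in the regime above, for the quadratic Hamiltonian, terminal-derivative data, and every smooth instance with positive initial density and coupling derivative $F'>0$.

1. For $c<c_*$, no affine acceleration with bounded weights halves the worst initial error, in the obstacle or in the policy, within $\exp(c\log^2\kappa)$ steps (Theorem 4.4). Here $c_*=1/8$ if the terminal cost is constant, and $c_*=1/4$ otherwise.
2. For $c>c_*$, there is an acceleration that reduces every policy error by a factor of four, to first order, within $\exp(c\log^2\kappa)$ steps (Theorem 4.5). Thus $c_*$ is sharp.
3. The linearized inverse problem has condition number $O(\kappa)$, and $O(\kappa^{3/2}\log^2\kappa)$ steps give the same reduction if the obstacle is refitted only periodically (Theorem 4.6).

Matching the data at every step, the defining feature of the method, therefore costs a factor that is superpolynomial in $\kappa$.

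## 2 Preliminaries

### 2.1 The game and its inverse problem

On $Q:=\mathbb T^d\times[0,T]$, $d\ge1$, we consider
$$
\begin{cases}
-\partial_tu-\varepsilon\Delta u+\frac12|\nabla u|^2=b(x)+F(m),\\
\partial_tm-\varepsilon\Delta m-\operatorname{div}(m\nabla u)=0,\\
u(\cdot,T)=u_T,\qquad m(\cdot,0)=m_0 .
\end{cases}\tag{2.1}
$$
The functions $F,u_T,m_0$ are known, and $b$ is to be recovered from
$$
g:=\partial_tu(\cdot,T)=-\varepsilon\Delta u_T+\tfrac12|\nabla u_T|^2-b-F(m(\cdot,T)).\tag{2.2}
$$
When $b$ is merely continuous, the right-hand side defines $g$.

For other measurements, uniqueness and stability have been obtained by linearization [17] and by Carleman estimates [14]. Optimization-based reconstruction methods include [6, 7, 23]. The equilibrium correction iteration of Yu, Liu and Zhao [24] alternates forward solves with explicit corrections of the obstacle. Zhang, Tong and Xu [25] recently gave a mesh-free version of the method of [20]. For the iteration studied here, we know of no convergence theorem beyond the short-time result of [20], and of no lower bound.

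### 2.2 Policy iteration and polynomial acceleration

Given a policy $q\in\mathcal X:=C(Q;\mathbb R^d)$ and an obstacle $b$, let $m[q]$ and $u[q,b]$ solve
$$
\begin{aligned}
\partial_tm-\varepsilon\Delta m-\operatorname{div}(mq)&=0,& m(\cdot,0)&=m_0,\\
-\partial_tu-\varepsilon\Delta u+q\cdot\nabla u-\tfrac12|q|^2&=b+F(m[q]),\quad& u(\cdot,T)&=u_T .
\end{aligned}\tag{2.3}
$$
One step of policy iteration for the forward game is $\mathcal P_b(q):=\nabla u[q,b]$. It was introduced in [3] and analyzed further in [4, 16]. Averaged iterations for potential games are studied in [5, 21].

We use several classical ideas from linear iterations. Their optimal acceleration is governed by potential theory [8, 9], and good accelerations arise from conformal changes of variable in the Neumann series [18]. The duality that produces a worst initial vector is known for normal matrices [11, 13]. Inversion with incomplete forward solves has been analyzed for linear problems and gradient updates in [2]. What is new here is the spectral geometry of the inverse policy iteration, and the complexity that results from it.

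## 3 Accelerated policy iteration for the inverse problem

### 3.1 Refitting the obstacle at every step

The obstacle for which the HJB equation in (2.3) reproduces the data is
$$
\mathcal B(q):=-g-\varepsilon\Delta u_T+q(\cdot,T)\cdot\nabla u_T-\tfrac12|q(\cdot,T)|^2-F(m[q](\cdot,T)).\tag{3.1}
$$
The method of [20] iterates $\mathcal P(q):=\mathcal P_{\mathcal B(q)}(q)$. An **accelerated policy iteration** is any scheme
$$
r^{(k)}=\mathcal P(q^{(k)})-q^{(k)},\qquad q^{(k+1)}=q^{(0)}+\sum_{j=0}^k\alpha_{kj}\,r^{(j)},\qquad b^{(k)}=\mathcal B(q^{(k)}),\tag{3.2}
$$
with real weights $\alpha_{kj}$. Equivalently, each new policy is an affine combination of all the policies computed so far. The original method has $\alpha_{kj}=1$. Damping, averaging of policies, momentum, Chebyshev acceleration and Anderson mixing [1, 22] are all of this form.

### 3.2 Refitting the obstacle periodically

For comparison, we define a **lagged cycle** of length $n$. Starting from $q$, it sets $b=\mathcal B(q)$ once, and then performs $n$ steps of (3.2) with $\mathcal P_b$ in place of $\mathcal P$. This is close in spirit to [24]. In both schemes, a step costs one linear FP solve and one linear HJB solve.

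## 4 Iteration complexity of the policy iteration method

### 4.1 Notations

We make the following assumptions throughout.

- **($\mathcal A$-i)** The functions $m_0$, $u_T$ and the true obstacle $b^*$ are smooth and do not depend on $T$ or $\varepsilon$. Moreover, $m_0>0$ and $\int m_0=1$.
- **($\mathcal A$-ii)** $F$ is smooth on $(0,\infty)$, and $F'>0$ there.

Then $a(x):=m_0(x)F'(m_0(x))$ takes values in an interval $[a_0,a_1]\subset(0,\infty)$. Put $\varphi_*=0$ if $u_T$ is constant and $\varphi_*=\pi/2$ otherwise, so that
$$c_*=\frac{\pi}{8(\pi-\varphi_*)}.$$

A statement holds **for large $\kappa$ and small $T$** if there is $\kappa_0$, and for each $\kappa\ge\kappa_0$ some $T_0(\kappa)>0$, such that it holds whenever $T\le T_0(\kappa)$ and $\varepsilon=T/\kappa$. Constants $C$ are independent of $\kappa$ and $T$ unless indicated. Logarithms and square roots are principal branches.

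Let $(u^*,m^*)$ solve (2.1) with $b=b^*$, let $g$ be its measurement, and put $q^*=\nabla u^*$. By Lemma A.1, for fixed $\kappa$ and small $T$ this solution exists, and $(q^*,m^*)\to(\nabla u_T,m_0)$ uniformly as $T\to0$.

We write $\tau=t/T$, $D=T\nabla$ and $D^2=T^2\Delta$. The symbol $\|\cdot\|$ denotes the $L^2$ norm in $x$, $\tau$ or both, or the corresponding operator norm. Functions of $x$ are identified with time-independent functions on $Q$. Finally, $\Pi_N$ is the set of real polynomials $p$ of degree at most $N$ with $p(1)=1$.

**Linearization.** For a vector field $e$ and a function $f$, solve
$$
\begin{aligned}
\partial_\tau\mu-\kappa^{-1}D^2\mu-D\cdot(\mu q^*)&=D\cdot(m^*e),\quad&\mu|_{\tau=0}&=0,\\
-\partial_\tau v-\kappa^{-1}D^2v+q^*\cdot Dv&=f,&v|_{\tau=1}&=0,
\end{aligned}\tag{4.1}
$$
and set
$$Ae:=F'(m^*)\mu,\qquad Be:=-(Ae)|_{\tau=1},\qquad Jf:=Dv .$$
The function $v=(u[q,b]-u^*)/T$ satisfies
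$$-\partial_\tau v-\kappa^{-1}D^2v+q\cdot Dv=\tfrac12|q-q^*|^2+b-b^*+F(m[q])-F(m^*).$$
Also, $b^*-\mathcal B(q)$ is the terminal value of $\frac12|q-q^*|^2+F(m[q])-F(m^*)$. With Lemma A.2, this gives $\mathcal P(q^*)=q^*$ and
$$
\mathcal B'(q^*)=B,\qquad K_0:=\mathcal P_{b^*}'(q^*)=JA,\qquad K:=\mathcal P'(q^*)=JA+JB .
$$

If $q^{(0)}=q^*+\delta e$, induction on $k$ in (3.2) shows that, as $\delta\to0$,
$$
q^{(k)}=q^*+\delta\,p_k(K)e+o(\delta),\qquad p_0=1,\quad p_{k+1}(z)=1+(z-1)\sum_{j\le k}\alpha_{kj}p_j(z).\tag{4.2}
$$
For fixed $k$, the remainder is uniform over bounded sets of weights, and $p_k\in\Pi_k$. Conversely, every $p\in\Pi_N$ equals $p_N$ for some weights: take $N-1$ unaccelerated steps, then one suitable combination.

**Symbols.** Fix $(x,\xi)\in\mathbb T^d\times\mathbb R^d$. Replacing $D,q^*,m^*$ by $i\xi,\nabla u_T(x),m_0(x)$ turns each operator $W$ above into an operator $\hat W(x,\xi)$ on functions of $\tau$. Lemma A.3 shows that these symbols govern the limit $T\to0$. Put
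$$
s=|\xi|^2/\kappa,\qquad\theta=\xi\cdot\nabla u_T(x),\qquad\lambda=s+i\theta,
$$
and define, on $L^2(0,1)$,
$$
(SV)(\tau)=\int_0^\tau e^{-\bar\lambda(\tau-\tau')}V(\tau')\,d\tau',\qquad EV=(SV)(1).
$$
With $S^*$ the adjoint of $S$, we have
$$
\hat Ae=a\,S(i\xi\cdot e),\qquad\hat Be=-a\,E(i\xi\cdot e),\qquad\hat Jf=i\xi\,S^*f .
$$
These vanish at $\xi=0$. For $\xi\ne0$, the symbols $\hat K_0$ and $\hat K$ vanish on fields orthogonal to $\xi$. On fields $V(\tau)\xi$, they act as
$$
\hat K_0=-\kappa a\,sS^*S,\qquad\hat K=\kappa a\,L_\lambda,\qquad L_\lambda V:=-sS^*SV+s\,(EV)\,S^*1 .\tag{4.3}
$$
Young's inequality and the Cauchy–Schwarz inequality give
$$
\|S\|\le\min(1,s^{-1}),\qquad\|E\|\le\min(1,s^{-1/2}),\qquad\|L_\lambda\|\le2 .\tag{4.4}
$$

### 4.2 The spectrum of the symbol

Let $s>0$ and $\operatorname{Re}\zeta\ge0$. The operator $R_\zeta:=(I+\zeta sS^*S)^{-1}$ has norm at most $1$. Define
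$$
\sigma(\zeta,\lambda):=1-\zeta s\,ER_\zeta S^*1,\qquad\omega:=\sqrt{s^2+\zeta s},\qquad\rho:=\frac{\omega-s}{\omega+s}\,e^{-2\omega}.
$$

**Lemma 4.1.** *We have*
$$
1-\sigma=\frac{\omega^2-s^2}{\omega\cosh\omega+s\sinh\omega}\int_0^1\sinh(\omega\tau)\,e^{i\theta(1-\tau)}\,d\tau,\tag{4.5}
$$
$$
\frac{(1+\rho)(\omega-i\theta)}{\bar\lambda}\,\sigma=1-\rho\,\frac{\omega-i\theta}{\omega+i\theta}+\frac{2\omega e^{-\omega}}{\bar\lambda}\cdot\frac{(\omega-s)e^{i\theta}}{\omega+i\theta}.\tag{4.6}
$$
*Moreover:*

*(a) If $\sigma\neq0$, then $\|(I-\zeta L_\lambda)^{-1}\|\le1+|\zeta/\sigma|$.*

*(b) If $\sigma=0$, then $1/\zeta$ is an eigenvalue of $L_\lambda$, with a smooth eigenvector $V$ such that $EV\ne0$. In addition, $\|p(L_\lambda)S^*1\|\ge|p(1/\zeta)|/(s|\zeta|)$ for every polynomial $p$.*

*(c) If $\zeta\ge0$, then $|1-\sigma|\le1-1/(2+\zeta)$.*

*Proof.* Let $V=R_\zeta S^*1$ and $\mu=\zeta sSV$. Then $1-\sigma=\mu(1)$, and
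$$\mu'+\bar\lambda\mu=\zeta sV,\qquad -V'+\lambda V=1-\mu,\qquad\mu(0)=V(1)=0 .$$
In particular, $V$ is smooth. The function $y=e^{i\theta(1-\tau)}\mu$ satisfies
$$-y''+\omega^2y=\zeta s\,e^{i\theta(1-\tau)},\qquad y(0)=0,\quad y'(1)+sy(1)=0 .$$
Multiplying by $\sinh(\omega\tau)$ and integrating by parts gives (4.5). The denominator there equals $\frac12(\omega+s)e^\omega(1+\rho)$, which is nonzero since $|\rho|<1$. Evaluating the integral, we obtain
$$(1+\rho)(1-\sigma)=(\omega-s)\Big[\frac1{\omega-i\theta}+\frac{e^{-2\omega}}{\omega+i\theta}-\frac{2\omega e^{i\theta-\omega}}{\omega^2+\theta^2}\Big],$$
which rearranges to (4.6).

Next, $I-\zeta L_\lambda=R_\zeta^{-1}-\zeta s(S^*1)E$. If $\sigma\ne0$, its inverse is $R_\zeta+\sigma^{-1}\zeta s\,V ER_\zeta$, and (4.4) gives (a). With $\ell:=\zeta sER_\zeta$, we also have
$$(I-\zeta L_\lambda)V=\sigma S^*1,\qquad\ell(I-\zeta L_\lambda)=\sigma\zeta sE,\qquad\ell(S^*1)=\zeta sEV=1-\sigma .$$
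Since $\|\ell\|\le s|\zeta|$, this proves (b).

For $\zeta\ge0$, the denominator in (4.5) is at least $(\omega+s)\sinh\omega$. Hence
$$|1-\sigma|\le(1-s/\omega)\tanh(\omega/2).\tag{4.7}$$
If $\omega\le1$, this is at most $1/2$. If $\omega\ge1$, then $\omega^2=s(s+\zeta)\le s\omega(1+\zeta)$, so $s/\omega\ge1/(1+\zeta)$. This proves (c). ∎

Thus $\sigma$ has no zero with $\zeta\ge0$. The next two lemmas determine how closely its zeros approach the positive axis. The natural coordinate is $\operatorname{Im}\log^2\zeta=2\log|\zeta|\,\arg\zeta$.

**Lemma 4.2.** *Fix $\varphi\in[0,\pi/2)$ and let $\lambda=s(1+i\tan\varphi)$. There are $s_0>0$ and a continuous function $\zeta(s)$ on $(0,s_0]$ such that $\operatorname{Re}\zeta>0$, $\sigma(\zeta(s),\lambda)=0$, and $1/\zeta$ is Lipschitz. As $s\to0$,*
$$|\zeta|\to\infty,\qquad\operatorname{Im}\log^2\zeta\to-4(\pi-\varphi),\qquad s|\zeta|\sim|\log\zeta|^2 .$$

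*Proof.* Put $h=\log(2/|\lambda|)$ and $\omega_0=h+\log h+i(\varphi-\pi)$, so that $2he^{-\omega_0}=-\bar\lambda$. Regard the right-hand side of (4.6) as a function $\Sigma(\omega,s)$. As $s\to0$,
$$\Sigma(\omega,s)=1-e^{-(\omega-\omega_0)}+o(1)\qquad\text{uniformly for }|\omega-\omega_0|\le1 .$$
By Rouché's theorem, $\Sigma(\cdot,s)$ has exactly one zero $\omega(s)$ in this disc, and $\omega(s)=\omega_0+o(1)$. At this zero, $\partial_\omega\Sigma\to1$ and $s\,\partial_s\Sigma=O(1)$. Hence $\omega(s)$ is smooth and $s\omega'(s)=O(1)$.

Set $\zeta=(\omega^2-s^2)/s$. Then $1/\zeta$ has a bounded derivative, and
$$s|\zeta|\sim h^2,\qquad\log|\zeta|\sim h,\qquad\arg\zeta\sim2(\varphi-\pi)/h .$$
The claims follow. ∎

**Lemma 4.3.** *Let $0<w<4(\pi-\varphi_*)$. There is $C$ such that $|\sigma(\zeta,\lambda)|\ge1/(C|\zeta|)$ whenever*
$$|\zeta|\ge C,\qquad|\operatorname{Im}\log^2\zeta|\le w,\qquad s>0,\qquad|\arg\lambda|\le\varphi_* .$$

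*Proof.* Otherwise there is a sequence of such pairs $(\zeta,\lambda)$ with $|\zeta|\to\infty$ and $\zeta\sigma\to0$. Along it, eventually $\operatorname{Re}\zeta>0$, $s\le|\omega|$, and
$$|\arg\omega|\le\tfrac12|\arg\zeta|\le\frac{w}{4\log|\zeta|}\to0 .\tag{4.8}$$

Suppose that a subsequence of $\omega$ has a finite limit $\omega_\infty$, necessarily in $[0,\infty)$. If $\omega_\infty=0$, then (4.5) gives $1-\sigma=O(|\omega|^2)$. If $\omega_\infty>0$, taking absolute values inside (4.5) gives $\limsup|1-\sigma|\le\tanh(\omega_\infty/2)<1$, as in (4.7). Both cases contradict $\sigma\to0$.

Hence $\operatorname{Re}\omega\sim|\omega|\to\infty$. Then $\rho\to0$, and the quotients $(\omega-i\theta)/(\omega+i\theta)$ and $(\omega-s)/(\omega+i\theta)$ are bounded. From $|\omega|^2\le s(|\omega|+|\zeta|)$, we get $|\omega|/s\le|\zeta|$ eventually. Therefore $|\omega-i\theta|/|\lambda|\le|\zeta|+1$, and the left-hand side of (4.6) tends to $0$.

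The last term of (4.6) must then tend to $-1$. This forces $|\lambda|\le C|\omega e^{-\omega}|\to0$, and consequently
$$e^{\omega}=-\frac{2\omega}{\bar\lambda}\,(1+o(1)).$$
Comparing moduli gives $\operatorname{Re}\omega\le\log|\zeta|+O(1)$, so $|\operatorname{Im}\omega|\le w/4+o(1)$ by (4.8). Comparing arguments gives $|\operatorname{Im}\omega|\ge\pi-\varphi_*-o(1)$. This contradicts the choice of $w$. ∎

### 4.3 Lower bound theorem

**Theorem 4.4.** *Assume ($\mathcal A$-i) and ($\mathcal A$-ii). Let $0<c<c_*$ and $N=\lfloor\exp(c\log^2\kappa)\rfloor$. For large $\kappa$ and small $T$, there are smooth vector fields $e_b,e_q$ and a smooth function $\gamma(x)$ with the following property. For every $M$, there is $\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$, all schemes (3.2) with $|\alpha_{kj}|\le M$, and all $k\le N$:*

*(a) If $q^{(0)}=q^*+\delta e_b$, then $\|b^{(k)}-b^*\|\ge\frac12\|b^{(0)}-b^*\|>0$.*

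*(b) If $q^{(0)}=q^*+\delta e_q$, then $\|q^{(k)}-q^*\|\ge\frac12\|q^{(0)}-q^*\|>0$.*

*(c) If $q^{(0)}=q^*$ and the scheme is run on the data $g-\delta\gamma$, then*
$$\|r^{(k)}\|\ge\frac{\|r^{(0)}\|}{1600\log^2\kappa}>0 .$$

*Remark.* The perturbations are chosen before the weights, so the weights may depend on the iterates in any way. The bound $M$ only controls the nonlinear remainder. For the linearized iteration, and thus for GMRES applied to $I-K$, it is not needed.

*Remark.* Part (c) concerns the policy increment, on which the stopping test of [20] is based. It requires no special initial policy. For $m_0=1$ and $u_T=b^*=0$, it starts from $q^{(0)}=0$, as the experiments in [20] do.

*Proof of Theorem 4.4.* Steps 1–3 concern the symbol. Steps 4 and 5 transfer the result to the iteration.

*Step 1: A curve of eigenvalues.* If $u_T$ is constant, let $\varphi=0$. Otherwise, choose $\varphi\in(0,\pi/2)$ with $c<\pi/(8(\pi-\varphi))$. In both cases, we can fix
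$$c'>c,\qquad w>4(\pi-\varphi),\qquad c'w<\pi/2 .$$
Take $\zeta(s)$ from Lemma 4.2. Decrease $s_0$, independently of $\kappa$, so that for all $s\le s_0$ and $a\in[a_0,a_1]$ the point $Z=\zeta(s)/a$ satisfies
$$
|Z|>1,\qquad-w<\operatorname{Im}\log^2Z<0,\qquad s|\zeta(s)|\le2|\log Z|^2 .\tag{4.9}
$$

We need a continuous path of points $(x,\xi)$ along which $\theta=s\tan\varphi$ and $s$ runs from $0$ to $s_0$. If $u_T$ is constant, fix $x$ and let $\xi$ move along the positive first coordinate axis. Otherwise, let $x$ move along a segment that starts at a critical point of $u_T$ and contains no other. Such a segment is found by following a line from a noncritical point towards a maximum of $u_T$, up to the first critical point. Put $\xi=\kappa\cot\varphi\,\nabla u_T(x)$. Then
$$s=\kappa\cot^2\varphi\,|\nabla u_T(x)|^2,\qquad\theta=s\tan\varphi .$$
For large $\kappa$, the value $s_0$ is reached. We stop the path when this first happens, and discard its initial point.

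Let $\Gamma$ be the curve traced by $Z=\zeta(s)/a(x)$. By (4.3) and Lemma 4.1(b), the number $z=\kappa/Z$ is an eigenvalue of $\hat K(x,\xi)$. The curve $\Gamma$ joins $\infty$ to the disc $\{|Z|\le R_0\}$, where $R_0:=\max(e^w,|\zeta(s_0)|/a_0)$ does not depend on $\kappa$.

*Step 2: A maximum principle.* Define
$$\psi(Z):=\Big(1+\frac{\log Z}{20\log\kappa}\Big)^{-2}.$$
Then $\psi(\kappa)>0.9$, and for $|Z|>1$,
$$|\psi(Z)|\le\min\Big(1,\frac{400\log^2\kappa}{|\log Z|^2}\Big).\tag{4.10}$$
We claim that, for large $\kappa$, every nonzero real polynomial $p$ of degree at most $N$ satisfies
$$
\sup_{Z\in\Gamma}|\psi(Z)\,p(\kappa/Z)|>0.8\,|p(1)| .\tag{4.11}
$$

Suppose not. Since $\Gamma$ is infinite, $p(1)\neq0$, and we may assume $p(1)=1$. Then $f(Z):=\psi(Z)p(\kappa/Z)$ has modulus at most $0.8$ on $\Gamma$. Because $p$ is real, the same holds on the mirror image $\bar\Gamma$.

We first bound $f$ on the circle $|Z|=R_0$. Write $P(y):=p(\kappa y/R_0)=\beta\prod_j(y-y_j)$. For each $r\in[\frac12,1]$, the curve $\Gamma$ contains a point of modulus $R_0/r$. If $\kappa$ is large, then $|\psi|\ge0.8$ at this point. Hence $|P|\le1$ somewhere on $|y|=r$, which implies
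$$|\beta|\prod_j\big|r-|y_j|\big|\le1 .$$
Take logarithms and average over $r$. There is an absolute constant $C$ such that
$$2\int_{1/2}^1\log|r-r'|\,dr\ge\log(1+r')-C\qquad\text{for all }r'\ge0 .$$
It follows that $|\beta|\prod_j(1+|y_j|)\le e^{CN}$. Thus $|f|\le e^{CN}$ on $|Z|=R_0$.

Let $\Omega$ be the component of $\{|Z|>R_0\}\setminus(\Gamma\cup\bar\Gamma)$ that contains $\kappa$. By (4.9), the curves $\Gamma$ and $\bar\Gamma$ traverse the lower and upper halves of the channel
$$\{|Z|>R_0,\ |\operatorname{Im}\log^2Z|<w\}$$
from end to end. Hence $\Omega$ lies inside this channel. Since $c'w<\pi/2$, the harmonic function
$$h(Z):=\operatorname{Re}\exp(-c'\log^2Z)$$
is positive on the closed channel. On its end $|Z|=R_0$, it has a positive lower bound independent of $\kappa$.

Therefore $\log(|f|/0.8)\le CNh$ on $\partial\Omega$. Also, $f\to0$ at infinity. The maximum principle for subharmonic functions gives
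$$\log\frac{0.9}{0.8}\le\log\frac{|f(\kappa)|}{0.8}\le CNe^{-c'\log^2\kappa}\le Ce^{-(c'-c)\log^2\kappa}.$$
This fails for large $\kappa$, which proves (4.11).

*Step 3: Finitely many modes.* The unit sphere of the space of polynomials is compact. So (4.11) remains true, for all $p$ at once, with $\Gamma$ replaced by finitely many distinct points $Z_1,\dots,Z_n\in\Gamma$. We may take $n>N$. Put $z_j=\kappa/Z_j$ and $\psi_j=\psi(Z_j)$.

By the Hahn–Banach theorem, there are $\beta_j\in\mathbb C$ with $\sum|\beta_j|\le1$ such that
$$0.8\,p(1)=\operatorname{Re}\sum_j\beta_j\psi_j\,p(z_j)$$
for all real $p$ of degree at most $N$. Choose $d_j>0$ with $d_j\ge0.8|\beta_j|$ and $\sum d_j=1$. The Cauchy–Schwarz inequality gives
$$
\sum_jd_j\,|\psi_j\,p(z_j)|^2\ge0.8^3>\tfrac12\qquad\text{for all }p\in\Pi_N .\tag{4.12}
$$

*Step 4: Wave packets.* Now fix $\kappa$. Let $(x_j,\xi_j)$ be a point of the path that produces $Z_j$, and let $\phi_j$ be the corresponding wave packet of Lemma A.3. The $2n$ points $(x_j,\pm\xi_j)$ are distinct. Hence the functions $\phi_j,\bar\phi_j$ are asymptotically orthonormal as $T\to0$, either by disjointness of supports or by the Riemann–Lebesgue lemma. For fixed amplitudes $y_j$, and any real operator $W$ covered by Lemma A.3, we get
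$$
\Big\|W\sum_j\sqrt{2d_j}\,\operatorname{Re}(\phi_jy_j)\Big\|^2\longrightarrow\sum_jd_j\,\|\hat W(x_j,\xi_j)y_j\|^2 .\tag{4.13}
$$
We define $e_b$, $e_q$ and $\gamma$ as the sum on the left, for three choices of amplitudes.

- For $e_b$, let $y_j$ be the eigenvector of $\hat K(x_j,\xi_j)$ given by Lemma 4.1(b), normalized by $\hat By_j=1$. This is possible because $EV\ne0$.
- For $e_q$, take the same eigenvector, normalized by $\|y_j\|=1$.
- For $\gamma$, let $y_j$ be a scalar with $\|\hat Jy_j\|=1$.

By (4.13), both $\|Bp(K)e_b\|^2$ and $\|p(K)e_q\|^2$ tend to $\sum d_j|p(z_j)|^2$. In the third case, Lemma 4.1(b), the bound $\|S^*1\|\le1$, (4.9) and (4.10) give
$$\|p(\hat K)\hat Jy_j\|\ge\frac{|p(z_j)|}{2|\log Z_j|^2}\ge\frac{|\psi_j\,p(z_j)|}{800\log^2\kappa}.$$

Since $n>N$, the three limits are positive definite quadratic forms on the real polynomials of degree at most $N$. This space is finite-dimensional, so the ratio of each form to its limit tends to $1$ uniformly in $p\ne0$. Each limit equals $1$ at $p=1$. By (4.12), for small $T$ and all $p\in\Pi_N$,
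$$
\frac{\|Bp(K)e_b\|^2}{\|Be_b\|^2}\ge\frac13,\qquad\frac{\|p(K)e_q\|^2}{\|e_q\|^2}\ge\frac13,\qquad\frac{\|p(K)J\gamma\|^2}{\|J\gamma\|^2}\ge\frac{1}{3\,(800\log^2\kappa)^2}.\tag{4.14}
$$

*Step 5: The nonlinear iteration.* Fix $T$ and $M$. Part (b) follows from (4.2) and (4.14), since $1/3>1/4$. So does part (a), because $b^{(k)}-b^*=\delta Bp_k(K)e_b+o(\delta)$.

In part (c), the map $\mathcal B$ is replaced by $\mathcal B+\delta\gamma$. Hence
$$r^{(k)}=(K-I)(q^{(k)}-q^*)+\delta J\gamma+o(\delta).$$
Induction gives $r^{(k)}=\delta p_k(K)J\gamma+o(\delta)$, uniformly in the weights, with the polynomials of (4.2). The third inequality in (4.14) completes the proof. ∎

### 4.4 A matching upper bound

**Theorem 4.5.** *Assume ($\mathcal A$-i) and ($\mathcal A$-ii). Let $c>c_*$ and $N=\lfloor\exp(c\log^2\kappa)\rfloor$. For large $\kappa$ and small $T$, there is a scheme (3.2), with fixed weights independent of $T$, whose map $\Psi:q^{(0)}\mapsto q^{(N)}$ satisfies*
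$$\|\Psi'(q^*)e\|\le\tfrac14\|e\|\qquad\text{for all }e\in\mathcal X .\tag{4.15}$$
*Moreover, for $q$ in a neighborhood of $q^*$ in $\mathcal X$, the restarted scheme converges:*
$$\|\Psi^j(q)-q^*\|_{L^\infty}+\|\mathcal B(\Psi^j(q))-b^*\|_{L^\infty}\le C_{\kappa,T}\,2^{-j}.\tag{4.16}$$

*Proof.* We use Euler summation [9, 18] on the domain supplied by Lemma 4.3.

*Step 1: A domain free of spectrum.* Fix $c'\in(c_*,c)$ and put $w=\pi/(2c')$, so that $w<4(\pi-\varphi_*)$. Let $\mathcal L$ consist of $0$ and all operators $aL_\lambda$ with $a\in[a_0,a_1]$, $s>0$ and $|\arg\lambda|\le\varphi_*$. This family does not depend on $\kappa$. By (4.3), each $\hat K/\kappa$ is an orthogonal sum of its members.

For large $R$, define
$$\mathcal H:=\{e^{\sqrt\eta}:\ \operatorname{Re}\eta>R,\ |\operatorname{Im}\eta|<w\}.$$
Apply Lemma 4.3 to $\zeta=aZ$, with a slightly larger $w$. Together with Lemma 4.1(a), it gives
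$$\|(I-ZL)^{-1}\|\le C(1+|Z|)^2\qquad\text{for all }L\in\mathcal L\tag{4.17}$$
when $Z\in\mathcal H$. By Lemma 4.1(a) and (c), the same bound holds on $[0,2e^{\sqrt R}]$. Since $\|L\|\le2a_1$, it extends to a thin neighborhood of this segment. Let $U$ be the union of this neighborhood and $\mathcal H$. It is simply connected, symmetric about the real axis, and independent of $\kappa$.

*Step 2: A conformal map.* Let $\Theta$ map the unit disc conformally onto $U$, with $\Theta(0)=0$ and $\Theta'(0)>0$. By symmetry, its Taylor coefficients are real, and $\kappa=\Theta(y_\kappa)$ for some $y_\kappa\in(0,1)$.

The function $Z\mapsto\sinh(c'(\log^2Z-R))$ maps $\mathcal H$ conformally onto the right half-plane. There, the hyperbolic distance between two positive numbers is the absolute value of the logarithm of their ratio. So the distance in $\mathcal H$ from $2e^{\sqrt R}$ to $\kappa$ is at most $c'\log^2\kappa+C$. Since $\mathcal H\subset U$, the Schwarz–Pick lemma gives
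$$\log\frac{1+y_\kappa}{1-y_\kappa}=\operatorname{dist}_U(0,\kappa)\le c'\log^2\kappa+C .\tag{4.18}$$

*Step 3: The polynomial.* For $L\in\mathcal L$ and $|y|<1$, expand
$$(I-\Theta(y)L)^{-1}=\sum_{n\ge0}Y_n(L)\,y^n .$$
Since $\Theta(0)=0$, the Neumann series shows that $Y_n$ is a real polynomial of degree at most $n$, independent of $L$. Koebe's growth theorem gives $|\Theta(y)|\le C(1-|y|)^{-2}$. Cauchy's estimate and (4.17) then yield $\|Y_n(L)\|\le C(n+1)^4$.

Define $p\in\Pi_N$ by
$$p(z):=1-(1-z)\sum_{n<N}y_\kappa^n\,Y_n(z/\kappa).$$
For every $(x,\xi)$,
$$\|p(\hat K)\|\le C\kappa\sum_{n\ge N}(n+1)^4y_\kappa^n\le C\kappa\,(1-y_\kappa)^{-5}e^{-N(1-y_\kappa)/2}.$$
By (4.18) and $c>c'$, the right-hand side is at most $1/8$ for large $\kappa$. Choose the weights so that $p_N=p$. Then $\Psi'(q^*)=p(K)$, and Lemma A.3(a) gives (4.15).

*Step 4: Local convergence.* By Lemma A.2, the operator $\Psi'(q^*)$ on $\mathcal X$ is a scalar plus a compact operator. The scalar is the symbol at $\xi=0$, so its modulus is at most $1/8$. Every other spectral value is an eigenvalue, and has modulus at most $1/4$ by (4.15). Hence $\Psi'(q^*)$ has norm at most $1/3$ in an equivalent norm on $\mathcal X$. In that norm, $\Psi$ at least halves the distance to $q^*$ in a neighborhood of $q^*$. Since $\mathcal B$ is locally Lipschitz, (4.16) follows. ∎

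### 4.5 Polynomial complexity of lagged cycles

**Theorem 4.6.** *Assume ($\mathcal A$-i) and ($\mathcal A$-ii). For large $\kappa$ and small $T$:*

*(a) There is a composition $\Psi$ of lagged cycles, with at most $C\kappa^{3/2}\log^2\kappa$ steps in total, that satisfies (4.15) and (4.16).*

*(b) The measurement map $b\mapsto g$ is a local diffeomorphism of $C(\mathbb T^d)$ at $b^*$. Its derivative has condition number at most $C\kappa$ on $L^2(\mathbb T^d)$.*

*Proof.* By (4.3) and (4.4), $\hat K_0$ is self-adjoint with spectrum in $[-a_1\kappa,0]$. Rescaling a Chebyshev polynomial to this interval gives $P\in\Pi_n$ with
$$n\le C\sqrt\kappa\log\kappa,\qquad\|P(\hat K_0)\|\le\kappa^{-5}.$$
Put $\tilde P(z)=(1-P(z))/(1-z)$. The lagged cycle whose weights realize $P$ has derivative
$$W=P(K_0)+\tilde P(K_0)JB$$
at $q^*$. Let $\hat G=(I-\hat K_0)^{-1}\hat J$, acting on constants. The formulas of Section 4.1 give
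$$\|\hat G\|\le\sqrt\kappa,\qquad\|\hat B\|\le a_1\sqrt\kappa,\qquad\hat B\hat G=1-\sigma(\kappa a,\lambda),$$
with $\hat B\hat G=0$ at $\xi=0$. Moreover,
$$\hat W=\hat G\hat B+P(\hat K_0)(I-\hat G\hat B).$$

(a) Put $\Lambda=2+a_1\kappa$. By Lemma 4.1(c),
$$\|(\hat G\hat B)^j\|\le\Lambda(1-1/\Lambda)^{j-1}\qquad(j\ge1).$$
This is at most $1/16$ for some $j\le C\kappa\log\kappa$. All powers of $\hat G\hat B$ have norm at most $\Lambda$, and $\|\hat W-\hat G\hat B\|\le\Lambda\kappa^{-5}$. Expanding the product therefore gives
$$\|\hat W^j-(\hat G\hat B)^j\|\le\Lambda\big[(1+\Lambda^2\kappa^{-5})^j-1\big]=O(\kappa^{-1}\log\kappa).$$
So $\|\hat W^j\|\le1/8$ for large $\kappa$. Let $\Psi$ consist of $j$ cycles. Lemma A.3(a) gives (4.15), and Step 4 of the previous proof gives (4.16).

(b) For small $T$, Lemma A.3(a) gives $\|P(K_0)\|\le2\kappa^{-5}$. Since $(I-K_0)\tilde P(K_0)=I-P(K_0)$, the operator $I-K_0$ is invertible on $L^2$. By compactness, it is also invertible on $\mathcal X$. The implicit function theorem shows that the equilibrium policy is a $C^1$ function of $b$, with derivative $G=(I-K_0)^{-1}J$. By (2.2), the derivative of $b\mapsto g$ is $-(I-BG)$.

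We have $G=\tilde P(K_0)J+P(K_0)G$. By Lemma A.3(a), $\|B\|$ and $\|\tilde P(K_0)J\|$ are $O(\sqrt\kappa)$, and hence so is $\|G\|$. The symbol of $B\tilde P(K_0)J$ is $\hat B\hat G+O(\kappa^{-4})$. Therefore
$$\|BG\|\le1-1/\Lambda+O(\kappa^{-4})\le1-1/(2\Lambda).$$
Thus $I-BG$ has condition number at most $4\Lambda$ on $L^2$. Since $BG$ is compact on $C(\mathbb T^d)$, the operator $I-BG$ is invertible there too. The inverse function theorem completes the proof. ∎

## 5 Example: the uniform equilibrium

In the simplest instance, the smallness of $T$ can be made explicit.

**Proposition 5.1.** *Assume ($\mathcal A$-ii), and let $m_0=1$ and $u_T=b^*=0$.*

*(a) For large $\kappa$, Theorems 4.5 and 4.6 hold for every $T$. Parts (a) and (b) of Theorem 4.4 hold for all $T\le\exp(-2c\log^2\kappa)$.*

*(b) For each fixed $T>0$ and all sufficiently small $\varepsilon$, the operator $K$ has an eigenvalue with real part greater than $1$. To first order, every damped step $q\mapsto q+\alpha(\mathcal P(q)-q)$ with $\alpha>0$ amplifies this mode.*

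*Proof.* Here $u^*=F(1)(T-t)$ and $m^*=1$. All the linearized operators are Fourier multipliers, with $\xi\in2\pi T\mathbb Z^d$. Hence $\|W\|\le\sup\|\hat W\|$ for every $T$, which proves the first assertion.

For the lower bound, replace the wave packets by $e^{2\pi ijx_1}$, $j\ge1$. Then (4.13) is an identity. The available values of $s$ are $s_j=4\pi^2T^2j^2/\kappa$. Every point of $[0,s_0]$ is within $CT/\sqrt\kappa$ of some $s_j\le s_0$.

We use Pommerenke's inequality [19]: on a compact connected set $\mathcal E\subset\mathbb C$ of positive capacity, every polynomial $P$ of degree at most $N$ satisfies
$$\max_{\mathcal E}|P'|\le\frac{eN^2}{2\operatorname{cap}\mathcal E}\,\max_{\mathcal E}|P| .$$
Apply it to $P(y)=p(\kappa y)$ on the closure of the curve $s\mapsto F'(1)/\zeta(s)$. This curve is Lipschitz by Lemma 4.2 and does not depend on $\kappa$. Since $N^2T\le1$, (4.11) gives
$$\max_j|p(z_j)|\ge(1-C\kappa^{-1/2})\cdot0.8\,|p(1)|\ge0.75\,|p(1)|,\qquad z_j:=\frac{\kappa F'(1)}{\zeta(s_j)} .$$
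The Hahn–Banach argument of Step 3 now gives probability weights $d_j$ with $\sum d_j|p(z_j)|^2\ge0.75^2$ on $\Pi_N$. The first two inequalities of (4.14) follow, and Step 5 applies.

For (b), take $j=\lceil\varepsilon^{-1/4}\rceil$, so that $s_j$ is of order $\varepsilon^{1/2}$. By Lemma 4.2, $|z_j|$ is of order $\varepsilon^{-1/2}/\log^2\varepsilon$, and $\arg z_j\to0$. Hence $\operatorname{Re}z_j>1$ for small $\varepsilon$, and then $|1+\alpha(z_j-1)|>1$. ∎

For example, take $c=1/9$ and $T=\exp(-\frac29\log^2\kappa)$. Every scheme (3.2) with bounded weights then needs at least $\varepsilon^{-1/2+o(1)}$ steps in the worst case, whereas lagged cycles need only $\varepsilon^{-o(1)}$.

## 6 Conclusion and discussions

In the regime of large $\kappa=T/\varepsilon$ and small $T$, acceleration does give local convergence of the policy iteration of [20]. Its optimal worst-case cost, however, is $\kappa^{(c_*+o(1))\log\kappa}$ steps. The conditioning of the inverse problem does not account for this cost, and a polynomial number of the same linear solves suffices when the obstacle is held fixed between refits. An efficient extension of the method to this regime must therefore change how the data enter the iteration.

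The results are local and asymptotic. They do not conflict with the fast convergence observed in [20] at viscosity $0.3$ on the unit torus. Outside the uniform case, we have not estimated $T_0(\kappa)$. For a start at $q^*$ with perturbed data, we bound only the residual from below, and the corresponding statement for the obstacle error remains open. It would also be of interest to find the optimal complexity for fixed $T$ as $\varepsilon\to0$, and for the measurement $u(\cdot,0)$.

## Appendix A. Parabolic estimates

In this appendix, $\kappa$ is fixed, $\varepsilon=T/\kappa$, and constants may depend on $\kappa$. The heat semigroup satisfies, uniformly in $T$,
$$\|De^{\tau D^2/\kappa}f\|_{L^\infty}\le C\tau^{-1/2}\|f\|_{L^\infty}.\tag{A.1}$$

**Lemma A.1.** *For small $T$, system (2.1) with $b=b^*$ has a unique smooth solution with $m^*>0$, and*
$$\|q^*-\nabla u_T\|_{L^\infty}+\|m^*-m_0\|_{L^\infty}\le CT .$$

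*Proof.* Uniqueness follows from the monotonicity of $F$ [15]. For existence, modify $F$ outside $[\frac12\min m_0,\,2\max m_0]$ so that it is smooth and nondecreasing, with $F'$ compactly supported in $(0,\infty)$. The final estimate shows that this modification is inactive for small $T$.

We use the Hopf–Cole variables of [12]. Given $f\in C(Q)$, solve
$$\pm\partial_t\phi_\pm-\varepsilon\Delta\phi_\pm=-\frac f{2\varepsilon}\phi_\pm,\qquad\phi_-(\cdot,T)=e^{-u_T/2\varepsilon},\qquad\phi_+(\cdot,0)=\frac{m_0}{\phi_-(\cdot,0)} .$$
The map $f\mapsto b^*+F(\phi_+\phi_-)$ is continuous and compact on $C(Q)$, with bounded range. Schauder's theorem gives a fixed point, which is smooth by parabolic regularity. Then $u=-2\varepsilon\log\phi_-$ and $m=\phi_+\phi_->0$ solve (2.1). Moreover, $\tilde u:=2\varepsilon\log\phi_+=u+2\varepsilon\log m$ satisfies
$$\partial_t\tilde u-\varepsilon\Delta\tilde u-\tfrac12|\nabla\tilde u|^2=-b^*-F(m).$$

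Define
$$U=u_T+(T-t)\big(b^*+F(m_0)-\tfrac12|\nabla u_T|^2\big),\qquad\tilde U=U+2\varepsilon\log m_0 .$$
These functions satisfy the equations of $u$ and $\tilde u$, with $m_0$ in place of $m$, up to errors $O(T)$. Put $y=(u-U)/T$ and $\tilde y=(\tilde u-\tilde U)/T$. Since $\log(m/m_0)=\frac\kappa2(\tilde y-y)$, we have
$$F(m)-F(m_0)=\beta\,(\tilde y-y),\qquad0\le\beta(x,\tau)\le\beta_1:=\tfrac\kappa2\sup_{m>0}mF'(m).$$
Subtracting the equations gives
$$
\begin{aligned}
-\partial_\tau y-\kappa^{-1}D^2y+\tfrac12\nabla(u+U)\cdot Dy+\beta y&=\beta\tilde y+O(T),\quad&y|_{\tau=1}&=0,\\
\partial_\tau\tilde y-\kappa^{-1}D^2\tilde y-\tfrac12\nabla(\tilde u+\tilde U)\cdot D\tilde y+\beta\tilde y&=\beta y+O(T),&\tilde y|_{\tau=0}&=y|_{\tau=0}.
\end{aligned}
$$
By the comparison principle,
$$|y|\le(1-e^{-\beta_1(1-\tau)})\|\tilde y\|_{L^\infty}+CT(1-\tau),\qquad|\tilde y|\le\|y\|_{L^\infty}+CT\tau .$$
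Combining these bounds gives $y,\tilde y=O(T)$, and hence $m=m_0+O(T)$.

Finally, $Y=e^{-\kappa y/2}-1$ vanishes at $\tau=1$ and satisfies
$$-\partial_\tau Y-\kappa^{-1}D^2Y+\nabla U\cdot DY=O(T).$$
Duhamel's formula, (A.1) and the singular Gronwall inequality give $DY=O(T)$. Therefore $\nabla u=\nabla U+Dy=\nabla u_T+O(T)$. ∎

**Lemma A.2.** *For fixed $T$, the maps $q\mapsto\mathcal B(q)$ and $(q,b)\mapsto\mathcal P_b(q)$ are $C^1$ near $q^*$ and $(q^*,b^*)$, in the uniform norms. The operator $J:C(Q)\to\mathcal X$ is compact.*

*Proof.* Duhamel's formula turns (2.3) into linear Volterra equations for $m$ and $\nabla u$. By (A.1), their kernels are weakly singular, so they are uniquely solvable in continuous functions. The Volterra operators depend linearly and continuously on $q$, and $m[q]>0$ near $q^*$. This gives differentiability. Compactness holds because a heat equation with bounded source and zero terminal value has a Hölder continuous gradient. ∎

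The last lemma is a version of the standard method of freezing coefficients (see, e.g., [10]). Fix a real $\chi\in C_c^\infty(\mathbb R^d)$ with $\|\chi\|=1$. For small $T$, the *wave packet* at $(x_0,\xi_0)$ is
$$\phi(x):=T^{-d/4}\,\chi\big((x-x_0)/\sqrt T\big)\,e^{i\xi_0\cdot(x-x_0)/T}.$$

**Lemma A.3.** *Let $W$ be a linear combination of compositions of $I,A,B,J$, with coefficients independent of $T$. Then:*

*(a) $\limsup_{T\to0}\|W\|\le\sup_{x,\xi}\|\hat W(x,\xi)\|$.*

*(b) For each fixed amplitude $y$ in the domain of $\hat W$, $\ \|W(\phi y)-\phi\,\hat W(x_0,\xi_0)y\|\to0$ as $T\to0$.*

*Proof.* Let $\mu$ solve either equation in (4.1), with a bounded drift and a right-hand side $f_0+D\cdot f_1$. The energy method gives
$$\sup_\tau\|\mu(\cdot,\tau)\|+\|D\mu\|\le C(\|f_0\|+\|f_1\|),\tag{A.2}$$
uniformly in $T$. In particular, $A$, $B$ and $J$ are uniformly bounded on $L^2$.

(a) Choose finitely many smooth functions $\chi_j$, supported in balls of radius $r$ about points $x_j$, with $\sum\chi_j^2=1$. Let $W_j$ be the operator $W$ with $(q^*,m^*)$ replaced by $(\nabla u_T(x_j),m_0(x_j))$. It is a Fourier multiplier, so $\|W_j\|\le\sup\|\hat W\|$. We claim that
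$$\Big(\sum_j\|\chi_jWe-W_j(\chi_je)\|^2\Big)^{1/2}\le(Cr+C_rT)\|e\|,\tag{A.3}$$
with $C$ independent of $r$.

Let $\mu$ solve the first equation of (4.1). Then $\chi_j\mu$ solves the frozen equation with input $\chi_je$, up to a source $f_0+D\cdot f_1$. By Lemma A.1, the change of coefficients contributes at most $C(r+T)(\|\chi_j\mu\|+\|\chi_je\|)$ to $\|f_0\|+\|f_1\|$. Every other term contains $D\chi_j=T\nabla\chi_j$, and contributes at most $C_rT\|e\|$ by (A.2). Freezing the factor $F'(m^*)$ adds a relative error $O(r+T)$. Applying (A.2) and summing squares proves (A.3) for $A$ and $B$.

The same argument applies to $J$, with $\|\chi_jDv\|$ in the coefficient error. The map $e\mapsto(\chi_je)_j$ is an isometry, so (A.3) passes to sums and compositions. It implies $\|W\|\le\max_j\|W_j\|+Cr+C_rT$. Let $T\to0$, and then $r\to0$.

(b) We have $\|(D-i\xi_0)\phi\|=O(\sqrt T)$. On the support of $\phi$, the coefficients differ from their frozen values by $O(\sqrt T)$. Hence $\phi$ times the solution of the symbol equation solves the corresponding equation in (4.1), up to a source $f_0+D\cdot f_1$ with $\|f_0\|+\|f_1\|=O(\sqrt T)$. By (A.2), the claim holds for $A$, $B$ and $J$. Uniform boundedness extends it to $W$. ∎
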